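# A sub-logarithmic approximation algorithm for the partial inverse minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected graph $G$, an edge weight vector $w$ and a forest $F$ with $k\ge2$ edges, the partial inverse minimum spanning tree problem (PIMST) asks for the cheapest change of $w$ after which $F$ lies in a minimum spanning tree. Under sum-type distances the problem is APX-hard, and the best published approximation ratio is $k$. We give a randomized polynomial-time algorithm with ratio $O(\log^{0.96}k)$ under the weighted sum Hamming distance and the weighted Manhattan distance. Under the weighted $l_p$-norm, for each fixed integer $p\ge1$, the ratio is $O(\log^{0.96/p}k)$. Weights may be both increased and decreased, with or without capacitated constraint. First, we study a cut problem on a nested sequence of graphs, which arises when the new weights of $F$ are fixed, and round a semidefinite relaxation of it with a new family of valid inequalities. Then we choose the weights of $F$ by a second cutting-plane procedure. Finally, we show that the natural linear relaxation has integrality gap $\Omega(\log k/\log\log k)$, so it cannot give such a ratio.

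**Keywords** Partial inverse problem · Minimum spanning tree · Weighted sum Hamming distance · Approximation algorithm · Semidefinite programming

## 1 Introduction

In a partial inverse problem, we are given a weighted combinatorial optimization problem and a part of a feasible solution. The weights must be changed as little as possible so that this part extends to an optimal solution. The change is measured by a distance of bottleneck type (Chebyshev distance, bottleneck Hamming distance) or of sum type ($l_p$-norm, sum Hamming distance). The problem is *capacitated* if the change of each weight is bounded. Hardness is known for the partial inverse versions of several easy problems, including assignment, shortest path and minimum cut (Yang 2001; Lai and Orlin 2003; Gassner 2010).

For min–max spanning trees the partial inverse problem is tractable. Dong et al. (2023) showed that a forest $F$ extends to a min–max spanning tree exactly when some cut has no edge lighter than the heaviest edge of $F$, and they solved the problem under the weighted bottleneck Hamming distance. Polynomial-time algorithms are also known under the Manhattan distance (Tayyebi and Sepasian 2020) and the weighted sum Hamming distance (Dong et al. 2026).

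For minimum spanning trees, every edge of $F$ needs a cut of its own, and the cuts may share edges. PIMST is often stated for maximum spanning trees, which is equivalent. It is polynomially solvable when weights can only be decreased (Cai et al. 2008) and under the bottleneck-type distances (Li et al. 2019, 2022). Under the sum-type distances it is APX-hard (Li et al. 2018, 2019). Li et al. (2020) obtained the ratios $k$ for the weighted sum Hamming distance and $k^{1/p}$ for the weighted $l_p$-norm, where $k=|F|$. To our knowledge these are the best published ratios. When all edges of $F$ have the same fixed weight, the problem becomes the subset feedback edge set problem, which Even et al. (2000) approximated within a factor 2 by a sequence of minimum cuts. The difficulty of PIMST lies in having many different weights on $F$.

In this paper, we give a randomized polynomial-time algorithm with ratio $O(\log^{0.96}k)$ for $k\ge2$. It applies whenever the total cost is a sum of edge costs, each monotone on both sides of the original weight and tabulated on a finite set of values. This gives the ratio $O(\log^{0.96}k)$ under the weighted sum Hamming distance, and $O(\log^{0.96/p}k)$ under the weighted $l_p$-norm for fixed integer $p\ge1$, with or without capacities.

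The idea is as follows. With the weights of $F$ fixed, suppose that we buy a minimum cut separately for each edge of $F$. The usual "smaller half" argument shows that this pays for each edge of an optimal solution $O(\log k)$ times. We first make some inexpensive random cuts, using the theorem of Arora et al. (2008) on metrics of negative type. After them, the region relevant to an edge of $F$ has very small diameter in the metrics belonging to much heavier edges of $F$. We then prove that the minimum cuts of such regions cannot all be charged to the same edges of the optimum. This charging inequality (Lemma 10) is the main new ingredient. It is used as a cutting plane, in the manner of Carr et al. (2000).

The rest of the paper has four sections. Section 2 contains definitions and tools. Section 3 treats the nested cut problem obtained by fixing the weights of $F$. Section 4 gives the algorithm for PIMST and the integrality gap example. Section 5 concludes.

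## 2 Preliminary

Logarithms are to base 2 unless written $\ln$. Throughout, $L=\lfloor\log 2k\rfloor$.

**Definition 1** An instance of PIMST consists of a connected graph $G=(V,E)$, a forest $F$ with $k$ edges, a finite set $R$ of rationals, weights $w:E\to R$, and cost functions $\gamma_e:R\to\mathbb Z_{\ge0}\cup\{\infty\}$. Each $\gamma_e$ vanishes at $w(e)$, is non-increasing below $w(e)$ and is non-decreasing above $w(e)$. The goal is to find $w':E\to R$ such that

1. $F$ is contained in a minimum spanning tree with respect to $w'$;
2. $\sum_e\gamma_e(w'(e))$ is minimum.

The minimum is denoted by OPT. Infinite costs express capacities. Section 4.2 puts the usual distances into this form.

**Lemma 1** *Let $F=\{f_1,\dots,f_k\}$ with $w'(f_1)\ge\dots\ge w'(f_k)$. The following are equivalent.*

1. *$F$ is contained in a minimum spanning tree with respect to $w'$.*
2. *Each $f_t$ lies in a cut that contains no other edge of $F$ and no edge lighter than $f_t$.*
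3. *For each $t$, the ends of $f_t$ are not connected by the edges of $\{e\notin F: w'(e)<w'(f_t)\}\cup\{f_{t+1},\dots,f_k\}$.*

**Proof** Fundamental cuts show that (1) implies (2), and (2) clearly implies (3). Given (3), run Kruskal's algorithm, breaking ties in favour of $F$ and scanning $F$ in the order $f_k,\dots,f_1$. The edges scanned before $f_t$ are those listed in (3), so $f_t$ is accepted. □

By (2), lowering edges of $F$ and raising other edges preserves feasibility. Hence some optimal solution $w^*$ satisfies $w^*\le w$ on $F$ and $w^*\ge w$ outside $F$. We can also test whether OPT is finite, or zero, by moving each weight in these directions as far as finite, or zero, cost allows. We therefore assume $1\le \mathrm{OPT}<\infty$.

We need three tools. The first is the ellipsoid method for well-described polyhedra (Grötschel et al. 1988, Chap. 6), applied to a single point.

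**Lemma 2** *Let $z^*$ be an unknown point of $\{0,\dots,L\}^N$. Suppose that a polynomial-time procedure, given a rational point $z$, either stops with an answer or returns a linear inequality that $z^*$ satisfies and $z$ violates. Then an answer is reached in polynomial time.*

A pseudometric $d$ is of *negative type* if $d(u,v)=\|x_u-x_v\|^2$ for some vectors $x_v$. This is a positive semidefiniteness condition. It can be tested in polynomial time, and a violated linear inequality is found when it fails.

We use the following theorem of Arora et al. (2008), which builds on Arora et al. (2009), Lee (2005) and Chawla et al. (2008). There are constants $C\ge1$ and $\pi_0\in(0,1)$ with this property. For every space $(Q,d)$ of negative type with at most $q$ points, $q\ge2$, and every $\delta>0$, there is a random set $U\subseteq Q$ such that
$$\Pr\big[z\in U\text{ and }d(z',U)\ge \delta/(C\sqrt{\log q})\big]\ge\pi_0\quad\text{whenever }d(z,z')\ge\delta .$$

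**Lemma 3** *There is a constant $c_0\in(0,1]$ with the following property. Let $d\le1$ be a pseudometric of negative type on $V$, let $Q\subseteq V$ have at most $q$ points, $q\ge2$, and let $\sigma>0$. In polynomial time we can sample a set $S\subseteq V$ that separates*

1. *any $u,v\in V$ with probability at most $d(u,v)$;*
2. *any $z\in Q$, $v\in V$ with $d(z,v)\ge\sigma$ with probability at least $c_0\sigma/\sqrt{\log q}$.*

**Proof** Take $U$ from the theorem with $\delta=\sigma/2$, and put $\Delta=\delta/(C\sqrt{\log q})$. Let $U'$ be $U$ or $Q$ with equal probability. Map $v$ to the random variable $\Phi(v)=\min\{1,d(v,U')\}$, viewed as a point of $L_2$. Then $\|\Phi(u)-\Phi(v)\|\le d(u,v)$.

Let $z,v$ be as in (2). If $d(v,Q)\ge\Delta/2$, then $|\Phi(z)-\Phi(v)|\ge\Delta/2$ when $U'=Q$. Otherwise some $z'\in Q$ is within $\Delta/2$ of $v$. Then $d(z,z')\ge\delta$, and the same bound holds with probability at least $\pi_0/2$. In both cases $\|\Phi(z)-\Phi(v)\|\ge\sqrt{\pi_0/2}\,\Delta/2$.

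A map into Euclidean space with these upper and lower bounds can be found by semidefinite programming. As usual, we ignore the exponentially small numerical error. Translate the image into the unit ball. The angle between $(\Phi(u),1)$ and $(\Phi(v),1)$ then lies between $\|\Phi(u)-\Phi(v)\|/2$ and $\|\Phi(u)-\Phi(v)\|$. Let $S$ be one side of a random hyperplane through the origin. □

The last tool is the random partition of Calinescu et al. (2005), analysed as in Fakcharoenphol et al. (2004).

**Lemma 4** *Let $d$ be a pseudometric on $V$, let $Q\subseteq V$ have at most $q$ points, and let $\sigma>0$. Choose $r\in[\sigma,2\sigma]$ and an order of $Q$ uniformly at random. Let the* centre *$z(v)$ be the first point of $Q$ within distance $r$ of $v$, or $\bot$ if there is none. Then $z$ is non-constant on a given set of diameter $\delta$ with probability at most $\delta(1+\ln q)/\sigma$.*

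**Proof** If $z$ is non-constant on $S$, then the first ball that meets $S$ does not contain $S$. Suppose that its centre is the $j$-th closest point of $Q$ to $S$. Then $r$ lies in a fixed interval of length $\delta$, and this point precedes the $j-1$ closer ones. This has probability at most $\delta/(\sigma j)$. Sum over $j$. □

## 3 PIMST with fixed weights on the forest

Once the new weights of $F$ are fixed, Lemma 1(3) asks for $k$ cuts in a decreasing sequence of graphs. This section studies that problem abstractly.

**Definition 2** A *nested instance* consists of multigraphs $G_1\supseteq\dots\supseteq G_k$ on a vertex set $V$, capacities $c(e)\ge0$, and pairs $(a_t,b_t)$ of distinct vertices for $1\le t\le k$. An edge set $X$ *resolves* $t$ if $a_t$ and $b_t$ lie in different components of $G_t-X$. It is a *witness* if $a_t$ and $b_t$ lie in the same component of $G_{t-1}-X$ for every $t\ge2$.

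Let $\lambda_t$ be the minimum capacity of an $a_t$–$b_t$ cut in $G_t$, and let $\Lambda=\sum_t\lambda_t$. The *weight* of a set of indices is the sum of their $\lambda_t$. Given a budget $W>0$, a witness is *good* if its capacity is at most $W$ and it resolves indices of weight at least $0.99\Lambda$.

For a witness $X$, write $u\sim_t v$ if $u$ and $v$ lie in the same component of $G_t-X$, and let $u\sim_0v$ always hold. These relations become finer as $t$ grows. Call the vertices $a_t,b_t$ *terminals*. Let $n_t(v)$ be the number of terminals in the $\sim_t$-class of $v$, or 1 if there are none. The *vector* $(d,h,p)$ of $X$ is defined as follows.

- $d_t(u,v)=0$ if $u\sim_tv$, and $d_t(u,v)=1$ otherwise.
- $h_t(v)=\lfloor\log n_t(v)\rfloor$.
- For $a\in\{a_t,b_t\}$, $p_t(a)=1$ if $X$ resolves $t$ and $a$ is the end with the smaller $n_t$, ties being broken by a fixed rule. Otherwise $p_t(a)=0$.

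If $p_t(a)=1$ and $v\sim_ta$, then $n_{t-1}(v)\ge2n_t(v)$. Hence $h_{t-1}(v)\ge h_t(v)+1$.

**Lemma 5** *If a good witness exists, then $\Lambda\le3LW$.*

**Proof** For each resolved $t$, the $\sim_t$-class of the end $a$ with $p_t(a)=1$ defines an $a_t$–$b_t$ cut of $G_t$ contained in $X$. A vertex lies in at most $L$ of these classes, since $h$ drops each time. Hence $0.99\Lambda\le2L\,c(X)$. □

The aim of this section is the following improvement.

**Theorem 1** *There is a randomized polynomial-time algorithm which, given a nested instance and a budget $W$, either fails or returns an edge set of capacity $O(L^{20/21}W)$ that resolves indices of weight at least $0.9\Lambda$. If a good witness exists, it fails with exponentially small probability.*

For bounded $L$ this follows from Lemma 5, by taking all $k$ minimum cuts. So we assume that $L$ is sufficiently large, and we fix the parameters
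$$\rho=0.05,\qquad g=\lceil L^{1/21}\rceil,\qquad \alpha=L/g,$$
$$\sigma_1=\frac1g,\qquad \beta=10g^2i_1,\qquad \sigma_2=\frac1{g\beta},\qquad i_j=\Big\lceil g^3\Big(\frac{15\ln L}{c_0\sigma_j}\Big)^2\Big\rceil\quad(j=1,2).$$
They are determined in the order $\sigma_1,i_1,\beta,\sigma_2,i_2$. We have $i_1=O(g^5\ln^2L)$, $1/\sigma_2=O(g^8\ln^2L)$ and $i_2=O(g^{19}\ln^6L)$. Thus, for large $L$,
$$i_1\le1/\sigma_2\le i_2\le\alpha,\qquad \sigma_2\le\min\{\sigma_1,\rho/16\}.$$

### 3.1 The relaxation

Call an inequality *valid* if it holds for the vector of every good witness. For an edge $e=uv$, write $d_t(e)=d_t(u,v)$, and let $x(e)=d_t(e)$ for the last $t$ with $e\in G_t$. The following constraints are valid, where $a$ ranges over $\{a_t,b_t\}$:
$$d_1\le\dots\le d_k\le1\ \text{ are pseudometrics of negative type},\tag{1}$$
$$p\ge0,\qquad p_t(a_t)+p_t(b_t)=d_t(a_t,b_t),\tag{2}$$
$$L\ge h_0(v)\ge\dots\ge h_k(v)\ge0,\qquad h_{t-1}(v)-h_t(v)\ge p_t(a)-d_t(v,a),\tag{3}$$
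$$\sum_ec(e)x(e)\le W,\qquad\sum_t\lambda_td_t(a_t,b_t)\ge0.99\Lambda.\tag{4}$$

From now on, $(d,h,p)$ is a rational point satisfying (1)–(4). Call $t$ *active* if $d_t(a_t,b_t)\ge0.9$. By (4), the active indices have weight at least $0.9\Lambda$. Only active indices are considered below. For each of them, name the ends so that $p_t(a_t)\ge0.45$, and put
$$B_t(r)=\{v:d_t(a_t,v)\le r\},\qquad C(v)=\{t:v\in B_t(\rho)\}.$$
For an index $s$ and a positive integer $N$, let $Q_s(N)$ be the set of all $a_t$ with $t>s$ for which
$$\text{some }v\in B_s(3\rho)\cap B_t(\rho)\text{ has }h_s(v)-h_t(v)\le N .$$

**Lemma 6**

1. *Each vertex lies in $B_t(4\rho)$ for at most $4L$ indices $t$.*
2. *If $|Q_s(N)|>7\cdot2^{10N}$, then we can find a valid inequality that $(d,h,p)$ violates.*

**Proof** If $v\in B_t(4\rho)$, then $h_{t-1}(v)-h_t(v)\ge0.25$ by (3). This proves (1).

For (2), let $I$ be the set of indices $t$ in the definition of $Q_s(N)$, let $v_t$ be the corresponding vertices, and put $H=10N$. Consider
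$$\sum_{t\in I}\Big(p_t(a_t)-d_s(a_s,v_t)-d_t(a_t,v_t)-\frac{h_s(v_t)-h_t(v_t)}H\Big)\le2^H .$$
At our point each term is at least $0.45-0.15-0.05-0.1=0.15$, so the inequality is violated.

At the vector of a witness each term is at most 1. It is positive only if $p_t(a_t)=1$, $a_s\sim_sv_t\sim_ta_t$ and $h_s(v_t)-h_t(v_t)\le H-1$. In that case, a subclass of the $\sim_s$-class of $a_s$ splits at step $t$, and two of its parts each have more than $n_s(a_s)/2^H$ terminals. The subclasses with that many terminals form a tree under inclusion with fewer than $2^H$ leaves. Each such $t$ gives a different branching node of this tree. Hence the inequality is valid. □

We may therefore assume that $|Q_s(gi_j)|\le7\cdot2^{10gi_j}$ for all $s$ and $j=1,2$.

An *ancestor* of $t$ is an index $s<t$ with $a_t\in B_s(2\rho)$. By Lemma 6(1), $t$ has at most $4L$ ancestors. By (1) and the triangle inequality,
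$$\text{if }s<t\text{ both lie in }C(v),\text{ then }s\text{ is an ancestor of }t.\tag{5}$$
Let $s_j(t)$ be the $i_j$-th largest ancestor of $t$. Call $t$ *regular* if it has at least $i_2$ ancestors and, for each $j=1,2$, some $v\in B_t(\rho)$ satisfies $h_{s_j(t)}(v)-h_t(v)\le gi_j$. Since $B_t(\rho)\subseteq B_s(3\rho)$ for every ancestor $s$ of $t$, we obtain
$$a_t\in Q_s(gi_j)\quad\text{for regular }t\text{ and each of its }i_j\text{ largest ancestors }s.\tag{6}$$

We shall use a simple count twice. For a vertex $v$, indices $t_1<\dots<t_m$ and an integer $i\ge1$, the differences $h_{t_q}(v)-h_{t_{q+i}}(v)$ are non-negative and sum to at most $iL$. Hence
$$h_{t_q}(v)-h_{t_{q+i}}(v)>gi\quad\text{for at most }\alpha\text{ values of }q.\tag{7}$$

**Lemma 7** *Each set $C(v)$ contains at most $3\alpha$ irregular indices.*

**Proof** List $C(v)$ as $t_1<\dots<t_m$, and let $q>i_2$. By (5), $t_q$ has at least $i_2$ ancestors, and $s_j(t_q)\ge t_{q-i_j}$. So if $t_q$ is irregular, then $h_{t_{q-i_j}}(v)-h_{t_q}(v)>gi_j$ for some $j$. By (7), the total number is at most $i_2+2\alpha$. □

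### 3.2 Preliminary cuts

We delete a random edge set $Y=Y_0\cup Y_1\cup Y_2\cup Y_3$. All random choices are independent.

- $Y_0$ consists of the edges with $x(e)>\sigma_2/4$.
- For each index $s$ and each $j=1,2$, do the following with probability $1/g$. Sample $S$ by Lemma 3 for $d_s$, the set $Q_s(gi_j)$ and the scale $\sigma_j/4$. Choose $r\in[3\rho,4\rho]$ uniformly. Put into $Y_1$ the edges of $G_s$ that leave $S\cap B_s(r)$.
- For each regular $t$ and each $j=1,2$, choose $r\in[\sigma_j/2,\sigma_j]$ uniformly, and let $s=s_j(t)$. Put into $Y_2$ every edge $uv$ of $G_t-Y_0$ such that $u\in B_t(\rho)$, $u$ is connected to $a_t$ in $G_t-Y_1$, and $d_s(a_t,u)\le r<d_s(a_t,v)$.
- For each irregular $t$, choose $r\in[0,\rho]$ uniformly. Put into $Y_3$ the edges of $G_t$ that leave $B_t(r)$.

The set $Y_3$ resolves every irregular index, because $b_t\notin B_t(\rho)$.

**Lemma 8** *The expected capacity of $Y$ is $O(\alpha W)$.*

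**Proof** By (4), it suffices to show that each edge $e$ is deleted with probability $O(\alpha x(e))$. For $Y_0$ this holds because $1/\sigma_2\le\alpha$. For $Y_3$ it follows from Lemma 7.

An index $s$ can put $e$ into $Y_1$ only if an end of $e$ lies in $B_s(4\rho)$. There are at most $8L$ such indices, and each does so with probability $O(x(e)/g)$.

It remains to consider $Y_2$. Fix a regular $t$, a value of $j$, and an edge $e=uv$ of $G_t-Y_0$ with $u\in B_t(\rho)$. These can put $e$ into $Y_2$ only if $d_{s_j(t)}(a_t,u)\ge\sigma_j/4$, because $x(e)\le\sigma_j/4$. Suppose so, and let $s$ be one of the $i_j$ largest ancestors of $t$. Then $d_s(a_t,u)\ge\sigma_j/4$, both $u$ and $a_t$ lie in $B_s(3\rho)$, and $a_t\in Q_s(gi_j)$ by (6). Also $\log|Q_s(gi_j)|\le13gi_j$. Hence the cut made for $(s,j)$ separates $u$ from $a_t$ with probability at least
$$\frac1g\cdot\frac{c_0\sigma_j}{15\sqrt{gi_j}} .$$
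A cut of $G_s$ also separates them in $G_t$, since $G_t\subseteq G_s$. Thus $u$ remains connected to $a_t$ in $G_t-Y_1$ with probability at most
$$\exp\big(-c_0\sigma_j\sqrt{i_j}/(15g^{3/2})\big)\le1/L .$$
Independently, $r$ falls in the required interval with probability at most $2x(e)/\sigma_j$. Summing over the two ends of $e$, the two values of $j$ and at most $4L$ indices $t$ gives at most $32x(e)/\sigma_2=O(\alpha x(e))$. □

Fix $Y$. For regular $t$, let $U_t$ be the set of vertices that can be reached from $a_t$ in $G_t-Y$ by a path inside $B_t(\rho)$. The definition of $Y_2$ gives
$$d_{s_j(t)}(a_t,v)\le\sigma_j\qquad(v\in U_t,\ j=1,2).\tag{8}$$
We use (8) with $j=1$ to show that most vertices are close to the sets $Q_t(gi_1)$. The case $j=2$ is used in Sect. 3.3.

**Lemma 9** *For each vertex $v$, at most $2\alpha$ regular indices $t$ satisfy both $v\in U_t$ and $d_t(v,Q_t(gi_1))>\sigma_1$.*

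**Proof** Let $t_1<\dots<t_m$ be the regular indices with $v\in U_t$. Consider $s=t_q$ and $t=t_{q+i_1}$, and suppose that $h_s(v)-h_t(v)\le gi_1$. Then $a_t\in Q_s(gi_1)$. By (5), $s\le s_1(t)$, so $d_s(v,a_t)\le\sigma_1$ by (8). By (7), this applies to all but at most $i_1+\alpha$ values of $q$. □

### 3.3 A valid inequality from flows

For regular $t$, let $\mu_t$ be the minimum capacity of an $a_t$–$b_t$ cut in $G_t-Y$. Put $\mu=\sum_t\mu_t$. We show that if $\mu$ is large, then $(d,h,p)$ violates a valid inequality.

Decompose a maximum $a_t$–$b_t$ flow in $G_t-Y$ into paths. Stop each path $P$ at its first vertex $v_P$ with $d_t(a_t,v_P)\ge\rho/2$. Since $Y_0$ has been deleted, the shortened paths lie in $U_t$. Denote them by $\mathcal P_t$ and their flow values by $\varphi(P)$. These values sum to $\mu_t$, and the paths of $\mathcal P_t$ through an edge $e$ carry at most $c(e)$.

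For each regular $t$, choose centres $z_t(\cdot)$ by Lemma 4 for $d_t$, the set $Q_t(gi_1)$ and the scale $\sigma_1$. The map $z_t$ is non-constant on a set of $d_t$-diameter $\delta$ with probability at most $\beta\delta$. Call an edge $uv$ of a path in $\mathcal P_t$

- a *boundary* edge if $z_t(u)\ne z_t(v)$;
- a *free* edge if $z_t(u)=z_t(v)=\bot$;
- an *inner* edge otherwise.

We now regard the paths and centres as fixed, and define affine functions of a variable point $\bar d$. For $P\in\mathcal P_t$, with $s=s_2(t)$, let
$$E_P(\bar d)=\bar d_s(a_t,v_P)+\sum_{\substack{e\in P\\ \text{free or boundary}}}\bar d_t(e)+\sum_{\substack{uv\in P\\ \text{boundary}}}\big(\bar d_s(a_t,u)+\bar d_s(a_t,v)\big).$$
Let $J_t(\bar d)$ be a sum with one term for each regular ancestor $s\le s_2(t)$ of $t$. The term is

- $1$ if $z_s$ is non-constant on $U_t$;
- $\bar d_s(a_t,z)$ if $z_s$ has the constant value $z\ne\bot$ on $U_t$;
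- $0$ otherwise.

Finally, put $K=2560\alpha$.

**Lemma 10** *For every choice of the centres, the following inequality is valid:*
$$\sum_{t\text{ regular}}\ \sum_{P\in\mathcal P_t}\varphi(P)\Big(\bar d_t(a_t,v_P)-E_P(\bar d)-\frac{J_t(\bar d)}K\Big)\le2(K+i_2)W.\tag{9}$$

**Proof** Let $\bar d$ come from a good witness $X$. Each bracket is at most 1. It is positive only if $a_t\not\sim_tv_P$, $E_P(\bar d)=0$ and $J_t(\bar d)<K$. Call such a path *charged*. We bound the total flow on charged paths.

Let $P\in\mathcal P_t$ be charged. A *run* of $P$ is a maximal subpath of inner edges. All vertices of a run have the same centre. Since $E_P(\bar d)=0$, the two ends of each non-inner edge are related by $\sim_t$. As $a_t\not\sim_tv_P$, some run has ends $y\not\sim_ty'$. Each end of a run is $a_t$, $v_P$ or an end of a boundary edge. So $E_P(\bar d)=0$ also gives
$$y\sim_{s_2(t)}a_t\sim_{s_2(t)}y'.$$

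The centre of this run cannot be related by $\sim_t$ to both $y$ and $y'$. Say that it is not related to $y$. Walk along the run from $y$ to the first edge $e=uv$ with $u\sim_ty$ and $v\not\sim_ty$. Then $e\in X$, and
$$u\in U_t,\qquad z_t(u)\ne\bot,\qquad u\not\sim_tz_t(u),\qquad u\sim_{s_2(t)}a_t.\tag{10}$$
We charge $P$ to the pair $(e,u)$.

Fix a pair $(e,u)$, and let $t$ be the largest index that charges it. Let $s<t$ be another such index. Since $u\in U_s\cap U_t$, (5) shows that $s$ is an ancestor of $t$. Fewer than $i_2$ ancestors exceed $s_2(t)$.

Suppose that $s\le s_2(t)$. By (10) for $t$, we have $a_t\sim_su$. By (10) for $s$, we have $u\not\sim_sz_s(u)$. Hence $a_t\not\sim_sz_s(u)$. Since $u\in U_t$, the term of $s$ in $J_t(\bar d)$ equals 1, whether or not $z_s$ is constant on $U_t$. There are fewer than $K$ such indices $s$, because $J_t(\bar d)<K$.

So at most $K+i_2$ indices charge $(e,u)$, and each charges it with flow at most $c(e)$. Summing over the two ends of every edge of $X$ proves (9). □

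**Lemma 11** *If $\mu>10^6\alpha W$, then $d$ violates (9) with probability at least $1/2$ over the choice of the centres.*

**Proof** We estimate the expectation of the non-negative quantity
$$\mathcal E=\sum_t\sum_{P\in\mathcal P_t}\varphi(P)\big(E_P(d)+J_t(d)/K\big).$$

By (8), the first terms of the functions $E_P$ contribute at most $\sigma_2\mu\le\rho\mu/16$.

A vertex within $\sigma_1$ of $Q_t(gi_1)$ always has a centre. By Lemma 9, an edge is therefore free for at most $2\alpha$ indices. So free edges contribute at most $2\alpha W$.

An edge $e$ lies in $U_t$ for at most $4L$ indices. For each of them, it is a boundary edge with probability at most $\beta x(e)$. In that event it adds at most $3\sigma_2$ to $E_P(d)$, by (8) and $x(e)\le\sigma_2/4$. So boundary edges contribute at most $12L\sigma_2\beta W=12\alpha W$ in expectation.

For $s\le s_2(t)$, the set $U_t$ has $d_s$-diameter at most $2\sigma_2$, by (8). Every vertex is within $2\sigma_1$ of its centre. So each term of $J_t(d)$ has expectation at most $2\sigma_2\beta+2\sigma_1=4/g$. There are at most $4L$ terms, and hence $\mathbb E[J_t(d)/K]\le16\alpha/K=\rho/8$.

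Altogether, $\mathbb E[\mathcal E]\le3\rho\mu/16+14\alpha W$. By Markov's inequality, with probability at least $1/2$ we have $\mathcal E\le3\rho\mu/8+28\alpha W$. Since $d_t(a_t,v_P)\ge\rho/2$, the left side of (9) at $d$ is then at least
$$\rho\mu/8-28\alpha W>6222\,\alpha W.$$
The right side is at most $5122\,\alpha W$. □

### 3.4 Algorithm for the nested instance

**Algorithm 1** Rounding or separating a point

**Require:** A nested instance, a budget $W$ and a rational point $(d,h,p)$.
**Ensure:** An edge set as in Theorem 1, or a violated valid inequality.

1. If one of (1)–(4) fails, or Lemma 6(2) applies to some $Q_s(gi_j)$, **return** the violated inequality.
2. Sample $Y$ until $c(Y)$ is at most twice the bound of Lemma 8.
3. Compute a minimum $a_t$–$b_t$ cut of $G_t-Y$ for each regular $t$.
4. If $\mu\le10^6\alpha W$, **return** the union of $Y$ and these cuts.
5. Sample centres until $d$ violates (9), and **return** that inequality.

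**Proof of Theorem 1** Each trial in Lines 2 and 5 succeeds with probability at least $1/2$, by Lemmas 8 and 11. We allow polynomially many trials and fail if they run out. A set returned in Line 4 has capacity $O(\alpha W)=O(L^{20/21}W)$. It resolves every active index, and these have weight at least $0.9\Lambda$.

All returned inequalities are valid, by Sect. 3.1 and Lemma 10. If a good witness exists, apply Lemma 2 with its vector as $z^*$. This produces an edge set in polynomial time. If no set is produced within that time bound, we report failure. □

## 4 PIMST under sum-type distances

In this section, we choose the weights of $F$ and prove the main result.

### 4.1 Algorithm based on nested instances

Fix a budget $W$. Let $M$ be larger than the bound $O(L^{20/21}\log(2L)\,W)$ on $c(X)$ obtained below. That bound does not depend on $M$.

Suppose that values $r_f\in R$ are given for $f\in F$. Number $F$ as $f_1,\dots,f_k$ so that the values $r_t=r_{f_t}$ are non-increasing, and write $f_t=a_tb_t$. For $e\notin F$, put
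$$\phi_e(t)=\min\{M,\ \gamma_e(\max\{w(e),r_t\})\},\qquad\phi_e(k+1)=0.$$
The *nested instance of $r$* has two kinds of edges.

- Each $e\notin F$ has parallel copies $e^1,\dots,e^k$. The copy $e^t$ has capacity $\phi_e(t)-\phi_e(t+1)\ge0$ and belongs to $G_1,\dots,G_t$.
- Each $f_t$ has capacity $M$ and belongs to $G_1,\dots,G_{t-1}$.

**Lemma 12**

1. *From a set $X$ with $c(X)<M$ that resolves all indices, we obtain a feasible solution of PIMST of cost at most $c(X)+\sum_{f\in F}\gamma_f(r_f)$.*
2. *Let $w^*$ be an optimal solution with $w^*\ge w$ outside $F$. There is a set $X^*$ of copies with $c(X^*)\le\mathrm{OPT}$ that resolves every $t$ with $w^*(f_t)\ge r_t$.*

**Proof** For (1), put $w'(f)=r_f$ on $F$. For $e\notin F$, take the least $t$ such that $e^t,\dots,e^k\in X$, and put $w'(e)=\max\{w(e),r_t\}$. If there is no such $t$, put $w'(e)=w(e)$. The change of $e$ costs at most the capacity of its copies in $X$, since $c(X)<M$. If $w'(e)<r_t$, then some copy of $e$ lies in $G_t-X$. So do $f_{t+1},\dots,f_k$. Hence Lemma 1(3) holds.

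For (2), let $X^*=\{e^t:e\notin F,\ r_t\le w^*(e)\}$. The copies of $e$ in $X^*$ have capacity at most $\gamma_e(w^*(e))$. Every edge of $G_t-X^*$ is an edge of $F-f_t$ or a copy of an edge with $w^*(e)<r_t$. If $w^*(f_t)\ge r_t$, the cut in Lemma 1(2) contains no such edge. □

We search for the weights of $F$ using variables $y_{f,r}$, one for each $f\in F$ and each $r\le w(f)$ in $R$ with $\gamma_f(r)<\infty$. They are subject to
$$y\ge0,\qquad\sum_ry_{f,r}=1\quad(f\in F),\qquad\sum_{f,r}\gamma_f(r)\,y_{f,r}\le W.\tag{11}$$

**Algorithm 2** Rounding or separating the weights of $F$

**Require:** An instance of PIMST, a budget $W$ and a rational point $y$.
**Ensure:** A feasible solution, or an inequality violated by $y$.

1. If (11) fails, **return** the violated constraint.
2. For each $f$, let $r_f$ be the largest $r$ with $\sum_{r'\ge r}y_{f,r'}\ge0.995$. Build the nested instance of these values, and set $X=\emptyset$.
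3. Compute $\lambda_1,\dots,\lambda_k$ and $\Lambda$ in the instance with $X$ deleted.
4. If $\Lambda\le W$, add the $k$ minimum cuts to $X$ and **return** the solution of Lemma 12(1).
5. If $\Lambda\le3LW$, run the algorithm of Theorem 1 on the instance with $X$ deleted. If it succeeds, add its output to $X$ and go to Line 3.
6. **Return** the inequality
$$\sum_t\lambda_t\sum_{r\ge r_t}\bar y_{f_t,r}\le0.99\Lambda.\tag{12}$$

**Theorem 2** *For $k\ge2$, PIMST as in Definition 1 has a randomized polynomial-time algorithm which, with high probability, returns a feasible solution of cost $O(\log^{0.96}k)\cdot\mathrm{OPT}$.*

**Proof** We first bound the cost of a returned solution. Each success in Line 5 divides $\Lambda$ by at least 10, so there are $O(\log 2L)$ successes. Hence $c(X)=O(L^{20/21}\log(2L)\,W)<M$ throughout. By the choice of $r_f$, the variables $y_{f,r}$ with $r\le r_f$ sum to more than $0.005$. Since $\gamma_f$ is non-increasing below $w(f)$, (11) gives $\sum_f\gamma_f(r_f)\le200W$. As $20/21<0.96$, a solution returned in Line 4 has cost $O(\log^{0.96}k)\cdot W$.

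Now suppose that $W\ge\mathrm{OPT}$. Let $w^*$ be optimal, with $w^*\le w$ on $F$ and $w^*\ge w$ elsewhere. Let $y^*$ be the 0-1 vector recording $w^*$ on $F$. It satisfies (11). The point $y$ violates (12), because $0.995>0.99$ and $\Lambda>0$.

We claim that $y^*$ satisfies (12) whenever Line 6 is reached, except with exponentially small probability. Suppose that $y^*$ violates it, and take $X^*$ from Lemma 12(2). Neither $X$ nor $X^*$ contains an edge of $F$, so $X^*\setminus X$ is a witness in the instance with $X$ deleted. It has capacity at most $W$ and resolves indices of weight at least $0.99\Lambda$, so it is good. By Lemma 5 and Theorem 1, Line 5 then succeeds except with exponentially small probability. This proves the claim.

By Lemma 2 with $z^*=y^*$, we obtain a solution in polynomial time with high probability. Finally, run this procedure for $W=1,2,4,\dots$, up to twice the largest possible finite cost, and keep the best solution. One of these budgets lies between $\mathrm{OPT}$ and $2\,\mathrm{OPT}$. □

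**Remark 1** The running time is polynomial in the encoding length of the instance, but not strongly polynomial. The constant hidden in the ratio is large, and the exponent $0.96$ has not been optimized.

### 4.2 The Hamming distance and the $l_p$-norm with capacitated constraint

Now let the new weights be arbitrary reals with $-l(e)\le w'(e)-w(e)\le u(e)$. The bounds are non-negative and may be infinite. Let $c(e)>0$ be given, and let all finite data be rational. The weighted sum Hamming distance is the sum of $c(e)$ over the changed edges. The weighted $l_p$-norm is $\big(\sum_ec(e)|w'(e)-w(e)|^p\big)^{1/p}$.

**Theorem 3** *For $k\ge2$, capacitated PIMST has a randomized polynomial-time approximation algorithm with ratio*

1. *$O(\log^{0.96}k)$ under the weighted sum Hamming distance;*
2. *$O(\log^{0.96/p}k)$ under the weighted $l_p$-norm, for each fixed integer $p\ge1$.*

**Proof** Scale the data to integers. Applying one non-decreasing function to all weights preserves minimum spanning trees. So we may assume that an optimal solution takes values between $\min w$ and $\max w$.

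Let $R$ contain all $w(e)$ and all finite $w(e)-l(e)$. Round the optimal solution down to $R$. The result is feasible and respects the bounds, and unchanged edges remain unchanged. Thus Theorem 2 gives (1).

For (2), we may assume that $w$ itself is infeasible. Then the optimal norm is at least $1/2$, since changes smaller than $1/2$ preserve all strict inequalities between integer weights. Put $\delta=1/(2\sum_ec(e))$. Add to $R$ the polynomially many values $w(e)-2^j\delta$ with $j\ge0$ and $2^j\delta\le2(\max w-\min w)$. Rounding down to $R$ turns a change of size $\Delta$ into one of size at most $\max\{2\Delta,\delta\}$. So it at most triples the optimal norm. Apply Theorem 2 to the costs $c(e)|r-w(e)|^p$, scaled to integers and set to $\infty$ outside the bounds, and take $p$-th roots. □

### 4.3 An example for the linear relaxation

Consider the unit sum Hamming distance when some edges, including those of $F$, are fixed and the others may be raised without bound. The natural linear relaxation minimizes $\sum_ex(e)$ over $x\ge0$, with $x=0$ on the fixed edges. It requires $x(P)\ge1$ for each $f\in F$ and each path $P$ between the ends of $f$ that uses only edges of $F-f$ and edges lighter than $f$.

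**Theorem 4** *This relaxation has integrality gap $\Omega(\log k/\log\log k)$ for infinitely many $k$.*

**Proof** Let $m$ be even. Start with two vertices joined by a *virtual* edge of level 0. For $j=1,\dots,m$, expand each virtual edge $uv$ of level $j-1$ as follows.

- Create a path $v_0v_1\dots v_m$ on new vertices. Its edges are virtual edges of level $j$, the *children* of $uv$.
- Put the edge $v_0v_m$ into $F$, with weight $m-j+1$.
- Join $v_i$ to $u$ for even $i$, and to $v$ for odd $i$, by a fixed *tie* of weight $m-j+1$.

The $m^m$ virtual edges of level $m$ become *real* edges of weight 0, which may be raised. The other virtual edges are discarded. Then $k=1+m+\dots+m^{m-1}$, so $m=\Theta(\log k/\log\log k)$.

Let $f=v_0v_m$ be created at level $j$. A path $P$ in a constraint for $f$ cannot use a tie of level $j$. It therefore stays among $v_0,\dots,v_m$ and the vertices created below them. Map each of these vertices to some $v_i$ by following ties. Deeper ties and deeper edges of $F$ are mapped to single vertices, and real edges are mapped to pairs $v_{i-1}v_i$. So $P$ has at least $m$ real edges. Hence $x=1/m$ on the real edges is feasible and has value $m^{m-1}$. The same map shows that raising all real edges to $m$ is a feasible solution of PIMST.

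In any feasible solution, each expanded virtual edge has a child all of whose real descendants are raised. Otherwise, unchanged real edges and deeper ties would join $v_0$ to $v_m$ by a path of edges lighter than $v_0v_m$. By induction, at most $(m-1)^m$ real edges are unchanged. Thus $\mathrm{OPT}\ge(1-1/e)m^m$, and the gap is $\Omega(m)$. □

## 5 Conclusion

We have given a randomized polynomial-time approximation algorithm for capacitated PIMST. Its ratio is $O(\log^{0.96}k)$ under the weighted sum Hamming distance, and $O(\log^{0.96/p}k)$ under the weighted $l_p$-norm for fixed integer $p\ge1$. The algorithm rounds a semidefinite relaxation of a nested cut problem, strengthened by inequalities derived from flows. The natural linear relaxation cannot achieve the Hamming ratio. The best known lower bound is still APX-hardness, and we leave open whether a constant ratio is possible.
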